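# A Short Proof That Enforced Agreement Is Stochastically Dominant

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction rewards unverifiable answers by comparing them with the answers of a peer. A mechanism is *stochastic dominance-truthful (SD-truthful)* if, against an honest peer, honesty maximizes the probability of reaching **every score threshold**. Zhang, Xu, Pennock and Schoenebeck (2025) proved that their enforced agreement (EA) mechanism has this property for binary self-predicting signals. Their proof parametrizes the possible deviations, computes the score distribution of each, and couples it to the truthful one.

We give a shorter proof that **never describes a deviation**. It rests on one observation: the $i$-th largest entry of a sublist is at most the $i$-th largest entry of the whole list. This bounds all strategies at once, and truth-telling attains the bound. The same proof covers any number of uniformly self-predicting signals, where the earlier work needed a separate argument for three.

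## 1 Introduction

A principal who collects labels or peer grades often cannot check them. Peer prediction addresses this by scoring one agent's reports against another's. The classical guarantee is that honesty maximizes the **expected score**. This is not enough for an agent who cares about a bonus cutoff or a letter grade, since she may give up some of the mean for a better chance of passing.

Zhang et al. (2025) therefore ask that honesty yield the best **score distribution**, in the sense of first-order stochastic dominance. Their EA mechanism sets a quota for each answer, flips surplus answers until the quotas are met, and then counts agreements with a peer. Their main result (Theorem 6.1 there) is that EA is SD-truthful for every choice of quotas when signals are binary and self-predicting. The purpose of this paper is to simplify its proof.

### 1.1 Our Results

Our main contribution is **a self-contained proof of the full theorem from a single inequality** (Section 5). Instead of letting each question choose an answer, we let each answer choose its questions. The quota fixes how many questions an answer receives. Self-prediction says that truth-telling gives it those on which it is most likely to match the peer.

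We also observe that **the proof extends beyond binary signals without change** (Appendix A). It shows that EA with minimal enforcement is SD-truthful for any number of uniformly self-predicting signals. The case of three signals is the sufficiency half of Proposition C.2 of Zhang et al. (2025).

Table 1 compares the two approaches.

| Ingredient | Zhang et al. (2025) | This paper |
|---|---|---|
| Description of a deviation | Table of counts, solved for a free parameter | Not needed |
| Explicit score distributions | Sums of three and of four binomials | Not needed |
| Coupling | Blocks split and matched according to the deviation | One bound for all strategies |
| Uniformly self-predicting signals | Separate proof for three signals | Same proof for any number |

*Table 1: A comparison of the proofs.*

## 2 Related Work

Peer prediction begins with Miller et al. (2005). Multi-task mechanisms were developed by Dasgupta and Ghosh (2013) and Shnayder et al. (2016), and self-prediction is the condition behind the peer truth serum (Radanovic et al., 2016). Quotas on reports also appear in the linking mechanisms of Jackson and Sonnenschein (2007).

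The closest work is Zhang et al. (2025), which contains the only earlier proof of the theorem that we know. The mechanism and the theorem are theirs. So is the idea of conditioning on the agent's signals and coupling Bernoulli trials that carry the same answer. What is new here is the bound by sorted lists, which makes their analysis of deviations unnecessary.

Two recent papers prove related guarantees. Chen et al. (2026) show that a Kendall tau mechanism is SD-truthful for rankings of tie-free signals, and they extend the mechanism to top-$K$ reports. They repair a false ranking by a sequence of swaps and prove dominance at each swap, whereas we make a single comparison. Frongillo (2026) studies strategies that depend on the whole signal vector. For the determinant mutual information mechanism, he too gives an upper bound that truth-telling attains, in that case on the expected score.

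Finally, our tools are classical. Selecting the items with the highest probabilities is the probability ranking principle of information retrieval (Robertson, 1977); see Natarajan et al. (2015) for a version with non-linear metrics. Comparing Bernoulli trials through shared uniform variables is the standard monotone coupling (Lindvall, 1992). The proof below invokes no result from these works.

## 3 Model

We use the model of Zhang et al. (2025). Alice and Bob answer $n$ questions. On question $j$ they observe signals $X_{a,j},X_{b,j}\in\Sigma$, where $\Sigma=\{0,1\}$ except in Appendix A. The $n$ signal pairs are i.i.d., and each of Alice's signal values has positive probability. We write
$$p(\sigma\mid\sigma')=\Pr(X_{b,j}=\sigma\mid X_{a,j}=\sigma').$$

**Definition 3.1.** Signals are *self-predicting* if $p(\sigma\mid\sigma)>p(\sigma\mid\sigma')$ whenever $\sigma'\ne\sigma$.

### 3.1 Truthful Guarantees

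Bob reports his signals. A strategy $\theta$ for Alice is any randomized map from her signal vector to a report vector in $\Sigma^n$. This includes the strategies that treat each question separately. Truth-telling, denoted $\tau$, is the identity map. The random choices of Alice and of the mechanism use coins that are independent of all signals. Let $S(\theta)$ be Alice's score.

**Definition 3.2.** A mechanism is *SD-truthful* if $\Pr(S(\tau)\ge t)\ge\Pr(S(\theta)\ge t)$ for every strategy $\theta$ and every $t\in\mathbb R$.

### 3.2 Enforced Agreement

EA announces quotas $\Phi=(n_0,n_1)$, which are non-negative integers with sum $n$. If Alice reports some $\sigma$ more than $n_\sigma$ times, EA flips randomly chosen reports of $\sigma$ until $n_\sigma$ remain. We call the resulting entries $R_1,\dots,R_n$ the *labels*. Exactly $n_\sigma$ questions have label $\sigma$, and Alice's score is
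$$S=\frac1n\sum_{j=1}^n \mathbf 1[R_j=X_{b,j}].$$

## 4 Prior Arguments

We recall two arguments of Zhang et al. (2025) as motivation. Neither is used in our proof.

### 4.1 Output Agreement (OA)

OA counts agreements without imposing quotas. Suppose that signals are *self-dominating*, meaning $p(\sigma\mid\sigma)>p(\sigma'\mid\sigma)$ for $\sigma'\neq\sigma$. Then honesty maximizes the chance of agreement on each question separately, and SD-truthfulness follows by independence.

**Does this argument apply to EA?** Not as it stands. Self-dominance compares different answers to one question, while self-prediction compares different questions for one answer. Under self-prediction alone, a lie can raise the chance of agreement on a given question.

### 4.2 Enforced Agreement (EA)

The original proof (Appendix F.4 there) accounts for these gains and losses explicitly. Let Alice observe $m_0$ zeros and $m_1$ ones, say with $m_0>n_0$. The proof reduces to deterministic strategies that meet the quotas and encodes each by a $2\times2$ table of counts. Solving the row and column constraints leaves one parameter $k$, and $nS$ is distributed as
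$$\mathrm{Bin}\big(n_0-k,\,p(0|0)\big)+\mathrm{Bin}\big(m_1-k,\,p(1|1)\big)+\mathrm{Bin}\big(m_0-n_0+k,\,p(1|0)\big)+\mathrm{Bin}\big(k,\,p(0|1)\big).$$
These binomials are then split into blocks and coupled with those of the truthful case $k=0$. For three signals (Appendix F.5 there), the method needs two cases, each with four parameters and a $3\times3$ table of couplings.

## 5 A Sorting Argument for Enforced Agreement

We recover the simplicity of the OA argument by indexing the questions by **label and rank**. In this indexing, truth-telling is again best in every coordinate.

**Theorem 5.1** (Zhang et al., 2025, Theorem 6.1)**.** *For binary self-predicting signals, EA is SD-truthful under every choice of quotas $\Phi$.*

*Proof.* Fix Alice's signal vector $x$. For each $\sigma$, sort the $n$ numbers $p(\sigma\mid x_1),\dots,p(\sigma\mid x_n)$ into a list $q_{\sigma,1}\ge\dots\ge q_{\sigma,n}$.

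Take any strategy and condition also on the labels $r$. Given $x$, the labels are independent of Bob's signals. The agreements with Bob are therefore independent events, with probability $p(r_j\mid x_j)$ on question $j$. Sort these probabilities on the questions labeled $\sigma$ into $s_{\sigma,1}\ge\dots\ge s_{\sigma,n_\sigma}$. This is a sublist of $q_\sigma$, so $s_{\sigma,i}\le q_{\sigma,i}$. Hence, with independent $U_{\sigma,i}$ uniform on $[0,1]$,
$$nS\;\overset{d}{=}\;\sum_{\sigma}\sum_{i=1}^{n_\sigma}\mathbf 1[U_{\sigma,i}\le s_{\sigma,i}]\;\le\;\sum_{\sigma}\sum_{i=1}^{n_\sigma}\mathbf 1[U_{\sigma,i}\le q_{\sigma,i}]\;=:\;W_x. \tag{1}$$

Under truth-telling, (1) is an equality. Indeed, EA flips in only one direction, so the questions labeled $\sigma$ form a subset or a superset of $\{j:x_j=\sigma\}$. By self-prediction, $p(\sigma\mid x_j)$ takes one value on this set and one smaller value off it. Either way, $s_\sigma$ consists of the $n_\sigma$ largest entries of $q_\sigma$.

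Since $W_x$ depends on neither the strategy nor $r$, averaging over $r$ gives
$$\Pr(S(\theta)\ge t\mid x)\le\Pr(W_x\ge nt)=\Pr(S(\tau)\ge t\mid x).$$
Averaging over $x$ completes the proof. ∎

The following example shows why the indexing matters.

**Example 5.1.** Let $p(0\mid0)=0.9$ and $p(1\mid1)=0.4$, so that signals are self-predicting but not self-dominating. Take $x=(0,0,0,1,1)$ and $\Phi=(2,3)$.

| | Label $0$ | Label $1$ |
|---|---|---|
| Full list $q_\sigma$ | $0.9,\ 0.9,\ 0.9,\ 0.6,\ 0.6$ | $0.4,\ 0.4,\ 0.1,\ 0.1,\ 0.1$ |
| Truth-telling | $0.9,\ 0.9$ | $0.4,\ 0.4,\ 0.1$ |
| Report $(0,1,1,0,1)$ | $0.9,\ 0.6$ | $0.4,\ 0.1,\ 0.1$ |

The false report raises the chance of agreement on question 4 from $0.4$ to $0.6$. Compared by label and rank, it gains nowhere.

## 6 Conclusion and Future Work

EA is SD-truthful because truth-telling gives every label its best questions at the same time. Once this is seen, there is no need to classify deviations or to compute their score distributions.

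The argument also shows what becomes difficult with larger signal spaces. For general self-predicting signals, two labels may compete for the same question, and then no labeling need attain the bound in (1). It would be interesting to turn the gap in that bound into a guarantee of approximate SD-truthfulness, a direction raised by Zhang et al. (2025).

## Appendix A: The Sorting Argument (Continued)

Let $\Sigma$ now be any finite set, with non-negative integer quotas $\Phi=(n_\sigma)_{\sigma\in\Sigma}$ that sum to $n$. An *enforcement rule* is a randomized map from report vectors to label vectors that meet the quotas. It is *minimal* if it always changes as few reports as possible. The score is defined as before.

**Definition A.1** (Zhang et al., 2025)**.** Self-predicting signals are *uniformly self-predicting* if, for each $\sigma$, the value $p(\sigma\mid\sigma')$ is the same for all $\sigma'\ne\sigma$.

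**Proposition A.2.** *For any finite $\Sigma$ and uniformly self-predicting signals, EA with any minimal enforcement rule is SD-truthful under every choice of quotas $\Phi$.*

*Proof.* The proof of Theorem 5.1 used $|\Sigma|=2$ only for the following two facts about $A_\sigma=\{j:x_j=\sigma\}$.

1. The probability $p(\sigma\mid x_j)$ takes one value on $A_\sigma$ and one smaller value off it.
2. Under truth-telling, the set $L_\sigma$ of questions labeled $\sigma$ is a subset or a superset of $A_\sigma$.

The first fact is Definition A.1. For the second, the number of truthful reports left unchanged is
$$\sum_\sigma|A_\sigma\cap L_\sigma|\;\le\;\sum_\sigma\min(|A_\sigma|,n_\sigma).$$
This bound is attained by keeping $\min(|A_\sigma|,n_\sigma)$ reports of each $\sigma$ and filling the remaining quotas with the other questions. A minimal rule therefore has $|A_\sigma\cap L_\sigma|=\min(|A_\sigma|,|L_\sigma|)$ for every $\sigma$, which is the second fact. The proof of Theorem 5.1 now applies. ∎
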